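\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,framed,pifont}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\shP}{\textup{\#\textsf{P}}}
\newcommand{\UP}{\textup{\textsf{UP}}}
\newcommand{\Mod}[1]{\textup{\textsf{Mod}$_{#1}$\textsf{P}}}
\newcommand{\yes}{\ding{51}}
\newcommand{\no}{\ding{55}}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Complexity of Normalizing Constants for\\ Exponentiated Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

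\begin{abstract}
An \emph{exponentiated determinantal point process} weights each subset by the $p$-th power of a principal minor of a matrix $A$. Ohsaka and Matsuoka proved that its normalizing constant $\Z^p(A)$ is \UP-hard and \Mod{3}-hard for even $p$. For integer $p$ and treewidth $w$, they computed it in $w^{O(pw)}n^{O(1)}$ time. They asked about the other exponents and about faster algorithms. We prove the following.
\begin{itemize}
\item Computing $\Z^p$ on positive definite matrices is \shP-hard for \emph{every} fixed $p>0$ other than $1$. For fractional $p$ it is \shP-hard already at treewidth $2$, and it takes polynomial time at treewidth $1$.
\item For every prime $q$ and integer $p\ge1$, computing $\Z^p \bmod q$ takes polynomial time if $q-1$ divides $p-1$, and is \Mod{q}-hard otherwise.
\item For integer $p\ge2$, time single-exponential in the treewidth suffices. For pathwidth and bandwidth, the optimal base is exactly $\beta^{2p}$, where $\beta\le2$ is the optimal base for \#3-SAT parameterized by pathwidth. Under the primal pathwidth SETH it is $4^p$.
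\end{itemize}
\end{abstract}

\section{Introduction}

A \emph{determinantal point process} (DPP) with a positive semi-definite $n\times n$ matrix $A$ draws $S\subseteq[n]$ with probability proportional to the principal minor $\det A[S]$. It is a popular model of diversity, largely because its normalizing constant is the single determinant $\det(A+I)$ \citep{KT}. An \emph{exponentiated DPP} (E-DPP) adjusts the strength of the repulsion through an exponent $p>0$ \citep{MSJ}, and a \emph{product DPP} multiplies minors of several matrices. Their normalizing constants are
\[
\Z^p(A)\triangleq\sum_{S\subseteq[n]}(\det A[S])^p,\qquad
\Z_m(A^1,\dots,A^m)\triangleq\sum_{S\subseteq[n]}\prod_{a\in[m]}\det A^a[S].
\]

\citet{KT} asked whether $\Z^p$ can be computed efficiently. \citet{OM} showed that, for even $p$, computing $\Z^p\bmod3$ on general matrices is \UP-hard and \Mod{3}-hard. Their argument rests on the congruence $x^p\equiv x^2\pmod 3$, so it gives neither \shP-hardness nor any information on odd or fractional $p$. They also gave parameterized algorithms. They left open the remaining exponents (their Q1), single-exponential running times (Q2), and exact treewidth algorithms for fractional exponents (Q4). We treat these as parts of one question:

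\begin{framed}
\centering\emph{For which exponents and widths can an E-DPP be normalized exactly, and at what cost?}
\end{framed}

\subsection{Our Contributions}

Our main result is a complete classification. For nonintegral $p$, ``computing'' means computing to any requested number of bits (Section~\ref{sec:model}).

\begin{theorem}\label{thm:main}
Fix a rational $p>0$ and $w\in\{1,2,\dots\}\cup\{\infty\}$. Computing $\Z^p$ on positive definite rational matrices of treewidth at most $w$ takes polynomial time if $p=1$, or if $w=1$, or if $p$ is an integer and $w<\infty$. In every other case it is \shP-hard.
\end{theorem}

This follows by combining Theorems~\ref{thm:int}, \ref{thm:frac}, \ref{thm:forest} and~\ref{thm:alg} with $\Z^1(A)=\det(A+I)$. Table~\ref{tab} compares our results with earlier ones. Below, \no\ marks hardness and \yes\ marks algorithms.

\subsection*{\underline{Contribution 1: Integer Exponents (Sections~\ref{sec:gadget} and~\ref{sec:int})}}

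\paragraph{\no\ Every exponent $p\ge2$.}
We prove a universality theorem: a finite gadget can apply \emph{any} constant-coefficient differential operator to $\det(X)^p$, where $X$ is symmetric (Theorem~\ref{thm:univ}). This yields \shP-hardness for a single positive definite matrix (Theorem~\ref{thm:int}).

\paragraph{\no\ Every prime modulus.}
Universality also holds over $\F_q$ for $q>p$. We deduce that $\Z^p\bmod q$ is hard except when Fermat's little theorem turns it into $\Z^1\bmod q$ (Theorem~\ref{thm:mod}). The case $q=3$ contains the hardness theorem of \citet{OM} and extends it to symmetric matrices.

\subsection*{\underline{Contribution 2: Fractional Exponents (Section~\ref{sec:frac})}}

\paragraph{\no\ Treewidth two, \yes\ treewidth one.}
Every nonintegral exponent is \shP-hard on matrices of treewidth $2$ and bandwidth $3$. So Q4 has a negative answer unless \shP\ is computable in polynomial time. On forests, we give a polynomial-time algorithm.

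\subsection*{\underline{Contribution 3: Fixed-Parameter Tractability (Section~\ref{sec:fpt})}}

\paragraph{\yes\ Single-exponential time, \no\ optimal base.}
For fixed $m$ and up to polynomial factors, we compute $\Z_m$ in $4^{mw}$ time for pathwidth $w$, and in $2^{\omega mw}$ time for treewidth $w$, where $\omega<2.38$. For pathwidth and bandwidth we then determine the optimal base, by reductions to and from \#3-SAT (Theorem~\ref{thm:base}).

\begin{table}[t]
\centering\small
\caption{Exact computation of $\Z^p$. Our hardness results hold for positive definite matrices.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Previous work & This paper\\
\midrule
even $p$ & \UP- and \Mod{3}-hard; \shP-hard for $p=2$ & \no\ \shP-hard\\
odd $p\ge3$ & \textsf{NP}-hard for $p\ge10^{10^{13}}$ & \no\ \shP-hard\\
fractional $p$ & as for odd $p$; \shP-hard for $p=1/2$ & \no\ \shP-hard at treewidth $2$\\
 & & \yes\ polynomial at treewidth $1$\\
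prime modulus $q$ & hard for $q=3$ and even $p$ & \no\ hard whenever $q-1\nmid p-1$\\
integer $p$, treewidth $w$ & $w^{O(pw)}$ & \yes\ $2^{\omega pw}$\\
integer $p$, pathwidth $w$ & $w^{O(pw)}$ & \yes\ $4^{pw}$, optimal under pw-SETH\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\emph{Exact computation.} \citet{Gur} proved that $\Z^2$ is \shP-hard, and \citet{Gil} proved the same for $\Z_2$ on two positive semi-definite matrices. The case $p=1/2$ contains the volume of a zonotope, which is \shP-hard by \citet{DGH}; see also \citet{KRR}. Our reduction for fractional exponents builds on the idea of \citeauthor{DGH} of detecting singular submatrices by finite differences. We know of no earlier \shP-hardness result for $\Z^p$ at other exponents or at bounded treewidth.

\emph{Approximation.} On positive semi-definite matrices there is a fully polynomial randomized approximation scheme for $p\le1$ \citep{ALOV}, and \citet{CL} recently gave one for $\Z_2$. \citet{Ohs} proved exponential inapproximability for $p\ge10^{10^{13}}$. Our hardness results concern exponentially small error, so they are compatible with these schemes.

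\emph{Techniques.} Signatures and interpolation are standard in counting complexity \citep{CC}. The exterior-algebra formula behind our parameterized algorithm appears, for equal matrices, in \citet{NRR}. Our evaluation of it follows the determinant-based dynamic programming of \citet{BCKN} and uses the fast product of \citet{Wlo}. Deriving a width lower bound from the rank of a pairing between constant-size blocks is an idea of \citet{CLN}. We compare against pathwidth-parameterized satisfiability, following \citet{Lam}. In particular, nothing here assumes the Exponential Time Hypothesis, which recent preprints claim to refute \citep[see][]{Gas}.

\section{Preliminaries}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, and $A[S]$ for a principal submatrix, with $\det A[\emptyset]=1$. Matrices on different index sets are padded with zeros before they are added. For a matrix $A$ on $V$ and a set $F\subseteq V$ of \emph{forced} indices, let
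\[
\Z^p(A;F)\triangleq\sum_{F\subseteq S\subseteq V}(\det A[S])^p .
\]
We often use the Schur complement formula
$\det\left[\begin{smallmatrix}X&B\\B^\top&C\end{smallmatrix}\right]=\det C\cdot\det(X-BC^{-1}B^\top)$.

\subsection{Graph-Theoretic Concepts}
The \emph{graph} of one or several matrices joins $i\ne j$ if some $(i,j)$ or $(j,i)$ entry is nonzero. Treewidth and pathwidth refer to this graph. See \citet{Cyg} for tree and path decompositions and their nice forms. For fixed treewidth, an optimal decomposition can be found in polynomial time. A matrix has \emph{bandwidth} at most $w$ if $A_{ij}=0$ whenever $|i-j|>w$; it then has a path decomposition of width $w$.

Given a path decomposition with bags of size at most $W$, we can greedily color the vertices with $W$ colors, in order of first appearance, so that no bag repeats a color. We call this a \emph{bag coloring}.

\subsection{Computational Models}\label{sec:model}
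Inputs are rational, $|\I|$ is the input length in bits, and hardness is under polynomial-time Turing reductions. To \emph{compute} $\Z^p(A)$ is to output, given $A$ and an integer $b$ in unary, a rational within $2^{-b}$ of $\Z^p(A)$. For integer $p$ this is equivalent to exact evaluation, since a denominator of polynomial length is known. We reduce from the following problem.

\begin{theorem}[\citealp{Val}]\label{thm:val}
Counting perfect matchings in bipartite graphs is \shP-hard. For every odd prime $q$, counting them modulo $q$ is \Mod{q}-hard and \UP-hard.
\end{theorem}

\section{A Fundamental Property of E-DPPs: Universality}\label{sec:gadget}

In this section $p\ge2$ is an integer. The field $K$ is either the field $\overline\Q$ of algebraic numbers or $\F_q$ for a prime $q>p$. Thus $p!\ne0$ in $K$ and $|K|>p$.

For a finite set $T$, let $X_T$ be the symmetric matrix of indeterminates $x_{ij}=x_{ji}$, $i,j\in T$. Let $\D_T$ be the ring of polynomials over $K$ in the derivatives $\partial/\partial x_{ij}$. For a symmetric matrix $M$, let $\partial_M\in\D_T$ be the derivative in direction $M$. Put $y_v\triangleq\partial_{vv^\top}$ for $v\in K^T$, and $y_i\triangleq y_{e_i}=\partial/\partial x_{ii}$. The matrices $vv^\top$ span all symmetric matrices, so the $y_v$ generate $\D_T$.

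\begin{definition}
A \emph{gadget} with terminal set $T$ consists of a set $U$ of internal indices, a forced subset $F\subseteq U$, and a symmetric matrix $G$ over $K$ on $T\uplus U$. Its \emph{signature} is
\[
\sum_{F\subseteq S\subseteq U}\bigl(\det (G+X_T)[T\cup S]\bigr)^p .
\]
The gadget \emph{realizes} $D\in\D_T$ if its signature is $D\det(X_T)^p$.
\end{definition}

\begin{theorem}\label{thm:univ}
For every nonempty finite $T$, every operator in $\D_T$ is realizable.
\end{theorem}

We first give rules for combining gadgets, and then treat one and two terminals.

\begin{lemma}\label{lem:rules}
Let a gadget realize $D\in\D_T$.
\begin{enumerate}
\item[(a)] Padded with zeros, it realizes $D$ on any terminal set $W\supseteq T$ disjoint from $U$.
\item[(b)] If a second gadget, with a disjoint internal set, realizes $D'\in\D_T$, then adding the two matrices gives a gadget realizing $DD'$.
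\item[(c)] Let $L\colon K^T\to K^R$ be linear, and obtain $L_*D\in\D_R$ by substituting $\partial_{LML^\top}$ for each $\partial_M$. Then $(-1)^{p|T|}L_*D$ is realizable.
\item[(d)] If $a\in T$ and $D=\sum_jD_jy_a^j$ with $D_j\in\D_{T\setminus\{a\}}$, then $p!\,D_p$ is realizable on $T\setminus\{a\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $X_W=\left[\begin{smallmatrix}X_T&B\\B^\top&C\end{smallmatrix}\right]$ and $Y=X_T-BC^{-1}B^\top$. Taking Schur complements, the signature on $W$ is $\det(C)^p\,(D\det^p)(Y)$. This equals $D\det(X_W)^p$, because $\det X_W=\det C\det Y$ and $Y$ is a translate of $X_T$.

(b) Fix the internal subset $S'$ of the second gadget, whose matrix is $G'$. By (a) with $W=T\cup S'$, summing over the internal subsets of the first gadget gives $D\bigl(\det(G'+X_T)[T\cup S']\bigr)^p$. Now sum over $S'$.

(c) Take $R$ disjoint from $T$, and let $T'$ be a new copy of $T$. Use $R$ as the terminal set and force $T\cup T'$. Add to $G$ the off-diagonal blocks of the following matrix on $R,T,T'$, which satisfies
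\[
\det\begin{bmatrix}X_R&0&-L\\0&X_T&I\\-L^\top&I&0\end{bmatrix}=(-1)^{|T|}\det(X_R+LX_TL^\top).
\]
By (a), the new signature is obtained by applying $D$ to the $p$-th power of this expression and setting $X_T=0$. The chain rule gives the claim.

(d) Make $a$ a forced internal index. This sets row and column $a$ of $X_T$ to zero in the signature. Since $D$ does not differentiate the off-diagonal entries of that row, we may first replace $\det X_T$ by $x_{aa}\det X_{T\setminus\{a\}}$. At $x_{aa}=0$, only the term $j=p$ survives.
\end{proof}

\begin{lemma}\label{lem:one}
Every operator on one terminal is realizable.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of one-terminal signatures. They are polynomials of degree at most $p$ in one variable $x$. The derivatives of $x^p$ span all such polynomials. So every one-terminal gadget realizes some operator, and we must show that $\mathcal S$ contains every such polynomial. It contains $x^p$ (the empty gadget) and $0$ (a forced index with a zero row). It is closed under three maps.
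\begin{enumerate}
\item $g\mapsto g(x+s)$ for $s\in K$. Add $s$ to the diagonal entry of the terminal.
\item $g\mapsto Jg\triangleq x^pg(-1/x)$. Force the old terminal, join it to a new terminal by an entry $1$, and take the Schur complement of the new diagonal entry $x$.
\item $g\mapsto g+c\,g_p$ for $c\in K$, where $g_p$ is the coefficient of $x^p$. One unforced index with zero diagonal, joined to the terminal by an entry $t$, has signature $x^p+(-t^2)^p$. By Lemma~\ref{lem:rules}(b), this gives the map for $c=(-t^2)^p$. Over $\overline\Q$ every $c$ has this form. Over $\F_q$, take $t=1$ and repeat.
\end{enumerate}
We have $J^2g=(-1)^pg$, and the coefficient of $x^p$ in $Jg$ is $g(0)$. Put $\ell_s=(x-s)^p$. Conjugating the third map by $J$ and then by a shift shows that
\begin{equation}\label{eq:move}
g\in\mathcal S,\ g(s)\ne0\quad\Longrightarrow\quad g+K\ell_s\subseteq\mathcal S .
\end{equation}

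We claim that if $g\in\mathcal S$ and $g'\in g+K\ell_s$ are both nonzero, then $g'\in\mathcal S$. By \eqref{eq:move} we may assume $g(s)=0$, so every polynomial on the line $g+K\ell_s$ vanishes at $s$. Suppose that $h_1,h_2$ lie on this line and are both nonzero at some $z$. Then $z\ne s$, and \eqref{eq:move}, used at $z,s,z$ in turn, permits the moves
\[
h_1\to h_1+\ell_z\to h_2+\ell_z\to h_2 .
\]
Since $|K|>p$, there are $z,z'$ with $g(z)\ne0$ and $g'(z')\ne0$. At most one polynomial on the line vanishes at $z$, and at most one at $z'$. As $|K|\ge3$, some $h$ on the line vanishes at neither. Moving from $g$ to $h$ and then to $g'$ proves the claim.

Finally, $\ell_0,\dots,\ell_p$ form a basis, by the Vandermonde determinant. To reach a nonzero target from $\ell_0=x^p$, correct one coordinate at a time, beginning with one in which the target is nonzero. This never passes through $0$, so the claim applies at each step.
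\end{proof}

In particular, constants are realizable, so the sign in Lemma~\ref{lem:rules}(c) can be dropped. Moreover, multiplying by $y_a^{p-j}/p!$ before using (d) \emph{extracts} any coefficient $D_j$ with $0\le j\le p$. The next lemma is where $p\ne1$ is essential.

\begin{lemma}\label{lem:two}
For distinct terminals $i,j$ and every $c\in K$, the operator $1+cy_iy_j$ is realizable.
\end{lemma}

\begin{proof}
Take two other terminals $a,b$, with $X_{\{a,b\}}=\left[\begin{smallmatrix}x&z\\z&x'\end{smallmatrix}\right]$. By Lemmas~\ref{lem:rules} and~\ref{lem:one}, the operator $(y_ay_b)^{p-1}(\alpha+\gamma y_{e_a+e_b}^2)$ is realizable for all $\alpha,\gamma\in K$. Since $y_{e_a+e_b}=\partial_x+\partial_{x'}+\partial_z$, we have
\[
(y_ay_b)^{p-1}(xx'-z^2)^p=p!^2\Bigl(xx'-\frac{z^2}p\Bigr),\qquad
y_{e_a+e_b}^2\Bigl(xx'-\frac{z^2}p\Bigr)=\frac{2(p-1)}p\ne0 .
\]
Also $(y_ay_b)^p(xx'-z^2)^p=p!^2$. Comparing signatures, we see that
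$E=\alpha(y_ay_b)^{p-1}+\alpha'(y_ay_b)^p$ is realizable for all $\alpha,\alpha'\in K$.

Force $a$ and $b$, and join them by entries $1$ to $i$ and $j$, respectively. With $X=X_{\{i,j\}}$, Taylor's formula gives
\[
\det\begin{bmatrix}X&I\\I&\diag(s,t)\end{bmatrix}^p
=(st)^p\det\bigl(X-\diag(s^{-1},t^{-1})\bigr)^p
=\sum_{k,l=0}^ps^{p-k}t^{p-l}\frac{(-y_i)^k(-y_j)^l}{k!\,l!}\det(X)^p .
\]
By Lemma~\ref{lem:rules}(a), the new signature is obtained by applying $E$ in the variables $s,t$ at $s=t=0$. It is $\bigl(\alpha(p-1)!^2y_iy_j+\alpha'p!^2\bigr)\det(X)^p$. Choose $\alpha$ and $\alpha'$ accordingly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $a,b,c$ be indices outside $T$. Extracting the coefficient of $y_c$ from $(1+y_ay_c)(1+y_by_c)$ realizes $y_a+y_b$. Extracting that of $y_c^2$ from
\[
(1+y_by_c)(1-y_by_c)(1+y_ay_c)(y_c-1)
\]
realizes $y_a+y_b^2$.

Let $\mathcal P$ be the set of $f\in\D_T$ such that $1+fy_a$ is realizable on $T\cup\{a\}$. It contains the constants by Lemma~\ref{lem:one}, and every $y_v$ by Lemmas~\ref{lem:two} and~\ref{lem:rules}(c). For $f,g\in\mathcal P$, the operator $E=(1+fy_b)(1+gy_b)$ is realizable. The coefficient of $y_b$ in $E\,(y_a+y_b)$ is $1+(f+g)y_a$. The coefficient of $y_b^2$ in $E\,(y_a+y_b^2)$ is $1+fgy_a$. So $\mathcal P$ is closed under sums and products, and $\mathcal P=\D_T$. Extracting the coefficient of $y_a$ from $1+fy_a$ now realizes any $f$.
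\end{proof}

\begin{corollary}\label{cor:net}
Fix a finite list of operators. Given copies $D_1,\dots,D_N$ of operators from the list, placed on sets $T_1,\dots,T_N\subseteq W$, we can construct in polynomial time a symmetric matrix $A$ and a set $F$ with
\[
\Z^p(A;F)=D_1\cdots D_N\det(X_W)^p\big|_{X_W=0}.
\]
The index set is $W\uplus U_1\uplus\dots\uplus U_N$ with $|U_j|=O(1)$, and each edge of the graph of $A$ lies in some $T_j\cup U_j$. If $K=\overline\Q$, the entries lie in a number field that depends only on $p$ and the list.
\end{corollary}

\begin{proof}
Fix one gadget for each listed operator. Combine copies of them by Lemma~\ref{lem:rules}(a) and (b), and force all of $W$.
\end{proof}

\section{Intractability for Integer Exponents}\label{sec:int}

\begin{theorem}\label{thm:int}
For every fixed integer $p\ge2$, computing $\Z^p$ on positive definite matrices is \shP-hard.
\end{theorem}

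\begin{theorem}\label{thm:mod}
Fix a prime $q$ and an integer $p\ge1$. If $q-1$ divides $p-1$, then $\Z^p\bmod q$ is computable in polynomial time on integer matrices. Otherwise it is \Mod{q}-hard and \UP-hard. Hardness holds both for symmetric integer matrices with entries of absolute value less than $q/2$ and for positive definite integer matrices.
\end{theorem}

In characteristic zero, one interpolation removes the forced indices and the algebraic entries, and makes the matrix positive definite.

\begin{lemma}\label{lem:interp}
Fix an integer $p\ge1$ and a number field $\Q(\theta)$. For symmetric $A$ over $\Q(\theta)$, we can compute $\Z^p(A;F)$ in polynomial time from values of $\Z^p$ on positive definite rational matrices whose graphs are subgraphs of the graph of $A$.
\end{lemma}

\begin{proof}
Let $A$ have order $n$ and let $\theta$ have degree $d$. Write $A=A(\theta)$, where the entries of $A(z)$ are rational polynomials of degree less than $d$. Let $\Delta_t$ be diagonal, with $t$ on $F$ and $1$ elsewhere. The polynomial
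\[
\Phi(z,s,t)=\Z^p\bigl(\Delta_t(A(z)+sI)\Delta_t\bigr)=\sum_St^{2p|S\cap F|}\bigl(\det(A(z)+sI)[S]\bigr)^p
\]
has degree $O(n)$ in each variable. Interpolate it on a grid of positive integers. Choose the values of $s$ so large that each $A(z)+sI$ on the grid is strictly diagonally dominant with positive diagonal, hence positive definite. The answer is the coefficient of $t^{2p|F|}$ in $\Phi(\theta,0,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
For a graph $H=(W,E)$, consider
\begin{equation}\label{eq:pm}
\prod_{i\in W}\frac{y_i^{p-1}}{p!}\prod_{ij\in E}(1+y_iy_j)\ \det(X_W)^p\Big|_{X_W=0}.
\end{equation}
Only diagonal derivatives occur, so we may replace $\det(X_W)^p$ by $\prod_ix_{ii}^p$. Expand the product over $E$ as a sum over edge sets. An edge set contributes $1$ if it covers each vertex exactly once, and $0$ otherwise. Thus \eqref{eq:pm} counts the perfect matchings of $H$. Apply Corollary~\ref{cor:net}, Lemma~\ref{lem:interp} and Theorem~\ref{thm:val}.
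\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
For $p\ge1$, the function $x\mapsto x^p$ on $\F_q$ depends only on $p$ modulo $q-1$. If $q-1$ divides $p-1$, then $\Z^p(A)\equiv\det(A+I)$. Otherwise $q$ is odd, and we may assume $2\le p<q$. Corollary~\ref{cor:net} and \eqref{eq:pm} then give $(A,F)$ over $\F_q$ such that $\Z^p(A;F)$ counts the perfect matchings of $H$ modulo $q$.

We remove the forced indices one at a time. For $i\in F$, add $k$ unforced indices with zero diagonal, each joined only to $i$, by an entry $1$. Then stop forcing $i$. Fix a subset $S$ of the indices other than $i$ and the new ones. Adding a new index without $i$, or adding two new indices, makes the minor zero. Adding $i$ and one new index gives the minor $-\det A[S]$. So the extensions of $S$ contribute
\[
(\det A[S\cup\{i\}])^p+\bigl(1+k(-1)^p\bigr)(\det A[S])^p .
\]
The second term vanishes for a suitable $k\in\{1,q-1\}$, and then the total is unchanged.

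Lift the final matrix to integers of absolute value less than $q/2$. Adding a large multiple of $qI$ makes it positive definite without changing any residue. Theorem~\ref{thm:val} completes the proof.
\end{proof}

\section{Fractional Exponents}\label{sec:frac}

\subsection{Intractability at Treewidth Two}

\begin{theorem}\label{thm:frac}
For every fixed real $p>0$ that is not an integer, computing $\Z^p$ is \shP-hard on positive definite matrices of treewidth at most $2$ and bandwidth at most $3$.
\end{theorem}

We encode perfect matchings in the only nonanalytic term of a one-parameter family of normalizing constants.

\begin{lemma}\label{lem:cycle}
Given a graph with $m\ge1$ edges, $2\nu$ vertices and $N$ perfect matchings, we can construct in polynomial time a matrix $A(h)$ over $\Q[h]$ with the following properties.
\begin{enumerate}
\item[(a)] For real $h$, it is positive semi-definite, of treewidth at most $2$ and bandwidth at most $3$.
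\item[(b)] Every principal minor has degree at most $2$ in $h$. Exactly $N$ of them equal $h^2$. Each of the others is either identically zero or positive at $h=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Label the vertices by the first $2\nu$ primes, and let $P$ be their product. For an edge $i\in[m]$, let $g_i$ be the product of its two labels. Put $g_M=\prod_{i\in M}g_i$. Then $M$ is a perfect matching if and only if $g_M=P$.

Let $\ell=\lceil(3m+1)/2\rceil$ and $d=2m+1+\ell$. We place vectors of $\mathbb R^d$ in $d$ cyclically arranged \emph{slots}. A vector of \emph{gain} $\gamma$ in slot $j$ is $e_j-\gamma e_{j+1}$, where $e_{d+1}=e_1$.
\begin{itemize}
\item Slot $1$ holds one vector, of gain $c=(1+h)(-1)^{m-\nu}g_{[m]}/P^2$.
\item Slot $2i$, for $i\in[m]$, holds two vectors, of gains $g_i$ and $-1/g_i$. They are orthogonal.
\item Every other slot holds one vector, of gain $1$.
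\end{itemize}
Let $A(h)$ be the Gram matrix of these vectors.

(a) Only vectors in consecutive slots can be nonorthogonal. The graph is therefore contained in a cycle in which some edges are replaced by two parallel paths of length two. It is series-parallel, so its treewidth is at most $2$.

For the bandwidth, list the vectors of slots $1,\dots,2m+1$ as $u_1,\dots,u_{3m+1}$, and those of slots $d,d-1,\dots,2m+2$ as $r_1,\dots,r_\ell$. Each edge has the form $u_iu_{i+1}$, $u_iu_{i+2}$, $r_ir_{i+1}$, $r_1u_1$ or $r_\ell u_{3m+1}$. In the order $r_1,u_1,u_2,r_2,u_3,u_4,\dots$, each has length at most $3$.

(b) Only one vector depends on $h$, and it does so affinely. This gives the degree bound. Let $S$ be a set of vectors.

If $S$ misses a slot $j$, its rank is the same for all $c\ne0$. This is clear for $j=1$. For $j\ge2$, dividing coordinates $2,\dots,j$ by $c$ removes $c$ from slot $1$ and only rescales the other vectors of $S$. So the minor is identically zero or positive at $h=0$.

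If $|S|>d$, the minor is identically zero. The remaining sets have exactly one vector in each slot, and their minor is $(1-\Gamma)^2$, where $\Gamma$ is the product of the gains. If $M$ is the set of edges $i$ for which the gain $g_i$ is chosen, then
\[
\Gamma=(1+h)(-1)^{|M|-\nu}(g_M/P)^2 .
\]
At $h=0$ this equals $1$ exactly when $M$ is a perfect matching. In that case the minor is $h^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
We may also query the oracle on positive semi-definite matrices. Indeed, adding $\delta I$ with $0<\delta<1$ preserves the graph and changes each principal minor by at most $\delta2^{|\I|^{O(1)}}$. For $s,t\ge0$, we have $|s^p-t^p|\le|s-t|^p$ if $p<1$, and $|s^p-t^p|\le p\max(s,t)^{p-1}|s-t|$ if $p>1$. So a $\delta$ of polynomial length gives any requested precision.

Take $A(h)$ from Lemma~\ref{lem:cycle}, let $n$ be its order, and put $J=\lceil p\rceil$. By clearing denominators and bounding determinants, we find a polynomially bounded $L$ such that all nonzero coefficients of all principal minors have absolute value in $[2^{-L},2^L]$. Let $\rho=2^{-2L-2}$. On the complex disc $|h|\le\rho$, a minor with value $\alpha>0$ at $h=0$ stays within $\alpha/2$ of $\alpha$. Its principal $p$-th power is holomorphic there. Hence, for real $|h|\le\rho$,
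\[
\Z^p(A(h))=N|h|^{2p}+\sum_{j\ge0}\psi_jh^j,\qquad |\psi_j|\le B\rho^{-j},\quad B\triangleq2^{n+J(L+1)},
\]
by Cauchy's estimate.

Let $Q(z)=\prod_{j=0}^{J-1}(z-4^j)=\sum_{i=0}^Jq_iz^i$. For $0<h\le\rho/2^{J+1}$,
\[
R(h)\triangleq\sum_{i=0}^Jq_i\,\frac{\Z^p(A(2^ih))+\Z^p(A(-2^ih))}2
=N\,Q(4^p)h^{2p}+\sum_{j\ge J}\psi_{2j}Q(4^j)h^{2j}.
\]
Since $0<Q(4^j)\le4^{jJ}$ for $j\ge J$, the last sum is at most $2B(2^Jh/\rho)^{2J}$ in absolute value. Since $J-1<p<J$, both $Q(4^p)$ and $J-p$ are positive constants. Thus, for $h=2^{-s}$ with a sufficiently large polynomially bounded $s$, the ratio $R(h)/(Q(4^p)h^{2p})$ is within $1/4$ of $N$.

The oracle approximates $R(h)$. It also approximates the denominator, which is $\sum_iq_i\Z^p([4^ih^2])$ for $1\times1$ matrices, because $Q(1)=0$. As $N\le2^m$, polynomially many bits determine $N$ by rounding. Apply Theorem~\ref{thm:val}.
\end{proof}

\subsection{Tractability at Treewidth One}

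\begin{theorem}\label{thm:forest}
For every fixed rational $p>0$, we can compute $\Z^p(A)$ in polynomial time when $A$ is positive definite and its graph is a forest.
\end{theorem}

\begin{proof}
Choose a polynomially bounded integer $L$ such that the eigenvalues of $A$ lie in $[2^{-L},2^L]$. The same bounds hold for its Schur complements. We maintain the following data:
\begin{itemize}
\item the Schur complement $B$ of $A$ on a set $R$, whose graph is a forest;
\item a number $\gamma\ge1$;
\item for each $v\in R$, a finitely supported positive measure $\mu_v$ on $[0,A_{vv}-B_{vv}]$, of mass at least $1$.
\end{itemize}
The \emph{value} of these data is
\[
\gamma\int\Z^p(B+\diag s)\prod_{v\in R}d\mu_v(s_v).
\]
Initially $B=A$, $\gamma=1$, and each $\mu_v$ is the unit mass $\delta_0$, so the value is $\Z^p(A)$. We alternate the two steps below until $R$ is empty, and then output $\gamma$.

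\emph{Elimination.} Choose $u\in R$ of degree at most $1$, put $d=B_{uu}$, and pass to the Schur complement on $R\setminus\{u\}$. If $u$ is isolated, multiply $\gamma$ by $\int(1+(d+s)^p)\,d\mu_u(s)$. Otherwise let $v$ be its neighbor and $a=B_{uv}$. The Schur complement lowers $B_{vv}$ by $a^2/d$. Replace $\mu_v$ by its convolution with
\[
\int\Bigl(\delta_{a^2/d}+(d+s)^p\,\delta_{a^2/d-a^2/(d+s)}\Bigr)\,d\mu_u(s).
\]
The two terms account for the sets that omit and contain $u$, respectively. The value and the invariants are preserved.

\emph{Compression.} Let $k$ be a precision parameter. Round the factors $(d+s)^p$ up to rationals, with relative error at most $2^{-k}$. If a measure $\mu_v$ was changed, we shrink its support as follows.

By the Schur complement formula, the value is $\int\phi\,d\mu_v$ for a function
\[
\phi(s)=c_0+\sum_{j\ge1}c_j(s+\alpha_j)^p,\qquad c_j\ge0,\quad\alpha_j\ge2^{-L}.
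\]
The algorithm does not need to know $\phi$. Cover $[0,2^L]$ by the $2L+1$ intervals $2^i\le s+2^{-L}<2^{i+1}$, for $-L\le i\le L$. On an interval with midpoint $s_0$, we have $|s-s_0|\le(s_0+\alpha_j)/3$. Hence $\phi\ge(2/3)^p\phi(s_0)$ there. By the binomial series, $\phi$ is also within $O(2^{-k})\phi(s_0)$ of a polynomial of degree $k$, with a constant depending only on $p$.

On each interval, replace $\mu_v$ by a positive measure on at most $k+1$ of its atoms that has the same moments of orders $0,\dots,k$. This is Carath\'eodory's theorem: such a measure is a basic feasible solution of a linear program, and can be found in polynomial time. The value changes by a factor $1\pm O(2^{-k})$.

Next round the positions of the atoms down to multiples of $2^{-k-L}$. Round their masses up to multiples of $2^{-k'}$, where $k'=k+\lceil p(2L+1)+\log_2((2L+1)(k+1))\rceil$. The first rounding costs a factor $1\pm O(2^{-k})$ because $\alpha_j\ge2^{-L}$. So does the second, because $\mu_v$ has mass at least $1$ and $\max\phi/\min\phi\le2^{p(2L+1)}$ on $[0,2^L]$. The invariants are again preserved.

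The total relative error is $O(n2^{-k})$, and $\Z^p(A)\le2^{n+pLn}$. So a polynomially bounded $k$ gives the requested precision. Both $\gamma$ and each mass are at most the current value. Hence every stored measure has polynomially many atoms, each of polynomial length, and the running time is polynomial.
\end{proof}

\section{Fixed-Parameter Tractability}\label{sec:fpt}

\subsection{Single-Exponential Algorithms}

Let $\omega<2.38$ be any constant larger than the exponent of matrix multiplication.

\begin{theorem}\label{thm:alg}
Given rational matrices $A^1,\dots,A^m$ and a tree decomposition of their graph of width $w$, we can compute $\Z_m(A^1,\dots,A^m)$ in $2^{\omega m(w+1)}|\I|^{O(1)}$ time. For a path decomposition, $4^{m(w+1)}|\I|^{O(1)}$ time suffices.
\end{theorem}

We use one known subroutine. It is stated in its source for coefficients of $r^{O(1)}$ bits, and extends to longer ones by splitting them into digits.

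\begin{lemma}[{\citealp[Theorem 11 of the arXiv version]{Wlo}}]\label{lem:wlo}
Two elements of the exterior algebra on $r$ generators, with $L$-bit integer coefficients, can be multiplied in $2^{\omega r/2}(rL)^{O(1)}$ time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Give each index $i$ the $2m$ anticommuting generators $\xi_{ia},\eta_{ia}$, $a\in[m]$. Put $\theta_i=\prod_a\xi_{ia}\eta_{ia}$. Let $\int_i$ be the linear map that deletes $\theta_i$ from a monomial containing it and sends all other monomials to zero. Let $\int$ be the composition of these maps over all $i$. Then
\begin{equation}\label{eq:grass}
\Z_m(A^1,\dots,A^m)=\int\prod_i(1+\theta_i)\prod_{a,i,j}\bigl(1+A^a_{ij}\xi_{ia}\eta_{ja}\bigr).
\end{equation}
Indeed, suppose that $\theta_i$ is selected from the first product exactly for $i\notin S$. The second product must then supply $\prod_{i\in S}\theta_i$, whose coefficient is $\prod_a\det A^a[S]$ by the Leibniz formula.

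All factors in \eqref{eq:grass} have even degree, so they commute. Discard those equal to $1$, and scale the others to have integer coefficients. Take a nice decomposition with empty root and leaf bags. Each factor involves one index or two adjacent indices. Assign it to the lowest node that forgets one of its indices. All its indices lie in the bag of that node's child.

For a node $t$, form the product of the factors assigned within its subtree, and apply $\int_i$ for each $i$ forgotten there. Call the result $E_t$. It involves only the at most $2m(w+1)$ generators of the bag of $t$. Every factor involving $i$ is assigned at or below the node forgetting $i$, and $\int_i$ commutes with multiplication by even elements not involving $i$. This gives the following recurrence.
\begin{itemize}
\item At a leaf, $E_t=1$. At an introduce node, $E_t$ equals the child's element.
\item At a node forgetting $i$, multiply the child's element by the assigned factors and apply $\int_i$.
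\item At a join node, multiply the two children's elements.
\end{itemize}
The root holds \eqref{eq:grass}, up to the known scaling. Every coefficient is bounded by the product of the $\ell_1$-norms of the factors, so it has polynomial length. Multiplying by a two-term factor, or applying $\int_i$, takes one pass over at most $4^{m(w+1)}$ coefficients. Joins use Lemma~\ref{lem:wlo}, and a path decomposition has none.
\end{proof}

\subsection{The Optimal Base for Pathwidth and Bandwidth}

The \emph{base} of a problem with parameter $w$ is the infimum of all $c\ge1$ for which it can be solved in $c^w|\I|^{O(1)}$ time. The \emph{primal graph} of a 3-CNF formula joins two variables if they share a clause. Let $\beta$ be the base of \#3-SAT, parameterized by the width of a given path decomposition of this graph. Dynamic programming gives $\beta\le2$. The \emph{primal pathwidth SETH} (pw-SETH) of \citet{Lam} asserts that even the decision problem has base $2$.

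\begin{theorem}\label{thm:base}
For every integer $p\ge2$, both of the following problems have base exactly $\beta^{2p}$:
\begin{enumerate}
\item[(i)] computing $\Z^p(A)$ for positive definite $A$, parameterized by bandwidth;
\item[(ii)] computing $\Z_p(A^1,\dots,A^p)$ for arbitrary rational matrices, parameterized by the width of a given path decomposition.
\end{enumerate}
In particular, under pw-SETH neither is solvable in $(4^p-\epsilon)^w|\I|^{O(1)}$ time for any $\epsilon>0$.
\end{theorem}

The first lemma says that a block of $k$ indices can carry almost $2pk$ bits, even with only one symmetric matrix available.

\begin{lemma}\label{lem:rank}
Let $K=\overline\Q$, and let $d_k$ be the rank of the bilinear form
$\langle f,g\rangle\triangleq fg\det(X_{[k]})^p\big|_{X_{[k]}=0}$
on $\D_{[k]}$. Then $d_k^{1/k}\to4^p$ as $k\to\infty$.
\end{lemma}

\begin{proof}
The form is rational on monomials, so we may compute its rank over $\mathbb C$. Let $\Lambda$ be the exterior algebra on $\xi_{ia},\eta_{ia}$, for $i\in[k]$ and $a\in[p]$. Put $\tau_{ij}=\tau_{ji}=\sum_a(\xi_{ia}\eta_{ja}-\eta_{ia}\xi_{ja})$. As in \eqref{eq:grass},
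\[
\det(X_{[k]})^p=\int\exp\Bigl(\frac12\sum_{i,j}x_{ij}\tau_{ij}\Bigr).
\]
Differentiating in $x_{ij}$ multiplies the integrand by a nonzero multiple of $\tau_{ij}$. So $d_k$ is the rank of the form $(u,v)\mapsto\int uv$ on the subalgebra $\Lambda_0$ generated by the $\tau_{ij}$.

Let $E=\mathbb C^{2p}$ have basis $\xi_a,\eta_a$, so that $\Lambda=\bigwedge(E^{\oplus k})$. Let $\mathcal G$ be the compact symplectic group, consisting of the unitary maps of $E$ that fix $\tau=\sum_a(\xi_a\otimes\eta_a-\eta_a\otimes\xi_a)$. We use Weyl's first fundamental theorem \citep[Section 5.3]{GW}. It states that the $\mathcal G$-invariants of $E^{\otimes r}$ vanish for odd $r$, and for even $r$ are spanned by the tensors obtained from $\tau^{\otimes r/2}$ by permuting factors.

The degree-$r$ part of $\Lambda$ is an equivariant quotient of $(E^{\oplus k})^{\otimes r}$, which is a direct sum of copies of $E^{\otimes r}$. Invariants of the quotient lift by averaging, and the tensors above map to signed products of the $\tau_{ij}$. Hence $\Lambda_0$ is exactly the space of invariants of $\Lambda$.

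The form $\int uv$ is nondegenerate on $\Lambda$. It is invariant, since elements of $\mathcal G$ have determinant $1$. By averaging $v$, it is therefore nondegenerate on $\Lambda_0$. The character of $\Lambda$ is $\det(I+g)^k$, so
\[
d_k=\dim\Lambda_0=\mathbb E_{g}\bigl[\det(I+g)^k\bigr]
\]
for a Haar-random $g\in\mathcal G$. The eigenvalues of $g$ form $p$ conjugate pairs on the unit circle. Thus $\det(I+g)$ is a continuous function with values in $[0,4^p]$, and it equals $4^p$ at the identity. Its $L^k$-norm tends to this maximum.
\end{proof}

The second lemma converts pathwidth into bandwidth with an additive loss of one.

\begin{lemma}\label{lem:band}
Given a symmetric $A$, a set $F$, and a path decomposition with bags of size at most $W$, we can construct in polynomial time a symmetric $A'$ of bandwidth at most $W$, a set $F'$, and an integer $\ell$ with $\Z^p(A';F')=(-1)^{p\ell}\Z^p(A;F)$.
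\end{lemma}

\begin{proof}
Create a \emph{copy} $(v,t)$ for each index $v$ in the $t$-th bag. Put each nonzero entry $A_{uv}=A_{vu}$, including diagonal entries, at $((u,t),(v,t))$ and its transpose, for one bag $t$ containing $u$ and $v$. Between $(v,t)$ and $(v,t+1)$ insert a \emph{link} index, with entries $1$ and $-1$ to these copies and zeros elsewhere. Let $\ell$ be the number of links. Force every index except the first copy of each $v\notin F$.

Take a bag coloring $\chi$ with values in $[W]$. Place $(v,t)$ at position $2tW+\chi(v)$ and the link after it at $(2t+1)W+\chi(v)$. Close the gaps. The bandwidth is at most $W$.

Sets $S\supseteq F$ correspond bijectively to sets $S'\supseteq F'$. In the quadratic form of $A'[S']$, regard the variable of an omitted first copy as $0$. Replace the variables of all later copies by differences of consecutive copies. This change of variables is unimodular. With the variables grouped as first copies, differences and links, the matrix becomes
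\[
\begin{bmatrix}A[S]&B&0\\B^\top&C&I_\ell\\0&I_\ell&0\end{bmatrix}
\]
for some $B,C$. Its determinant is $(-1)^\ell\det A[S]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Problem (i) is a special case of (ii). It suffices to bound the base of (i) from below and that of (ii) from above.

\emph{Lower bound.} Fix a large $k$ and let $b=\lfloor\log_2d_k\rfloor$. Choose $f_\alpha,g_\alpha\in\D_{[k]}$, for $\alpha\in\{0,1\}^b$, such that $\langle f_\alpha,g_{\alpha'}\rangle$ is $1$ if $\alpha=\alpha'$ and $0$ otherwise.

Let a 3-CNF formula have a path decomposition of width $u$. Treat each color of a bag coloring as a one-bit register, initially $0$, and sweep through the bags. When a variable enters, its register changes from $0$ to either value. Each clause is tested once, in a bag containing its variables. When a variable leaves, or at the end, its register is reset to $0$. Successful runs correspond bijectively to satisfying assignments.

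Divide the registers into $\lceil(u+1)/b\rceil$ groups of $b$, adding idle registers if needed. Each step touches at most three groups. It is described by a $0/1$ table $M(\alpha,\alpha')$ on their old and new states. Give each group a block of $k$ indices at the start, and a new block after every step that touches it. Represent a step by the operator
\[
\sum_{\alpha,\alpha'}M(\alpha,\alpha')\prod_{\text{touched groups }j}g_{\alpha_j}^{(\text{old block of }j)}\,f_{\alpha'_j}^{(\text{new block of }j)} .
\]
Also place $f_{0\cdots0}$ on the first block of each group and $g_{0\cdots0}$ on its last block.

Apply the product of all these operators to $\det(X)^p$ at $X=0$. No entry between different blocks is differentiated, so we may take $X$ block diagonal, and the determinant factors over the blocks. In each term of the expansion, every block receives one $f$ and one $g$. The term survives exactly when their labels agree on every block. The result is therefore the number of successful runs.

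The operators come from a finite list that depends only on $p$ and $k$. Corollary~\ref{cor:net} expresses the count as $\Z^p(A;F)$. For each operator in sweep order, form a bag from the current blocks of all groups, the new blocks, and the internal indices of its gadget. This is a path decomposition with bags of size at most $ku/b+O(1)$. By Lemmas~\ref{lem:band} and~\ref{lem:interp}, we recover the count from polynomially many instances of (i), each of bandwidth at most $ku/b+O(1)$.

Thus a $c^w|\I|^{O(1)}$-time algorithm for (i) implies $\beta\le c^{k/b}$. By Lemma~\ref{lem:rank}, $b/k\to2p$, so $c\ge\beta^{2p}$.

\emph{Upper bound.} Consider the computation in Theorem~\ref{thm:alg}, with $m=p$, along a path decomposition of width $w$. Name each generator using the color of its index in a bag coloring. A signed monomial then fits in $2p(w+1)+1$ one-bit registers. We expand the computation nondeterministically, starting from the monomial $1$.

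For a factor $c_0+c_1\vartheta$, with integers $c_0,c_1$ and a monomial $\vartheta$, guess $z\in\{0,1\}$. If $z=1$, check that the generators of $\vartheta$ are absent, insert them, and update the sign by scanning the registers. Flip the sign if $c_z<0$. Then guess, bit by bit, a nonnegative integer with as many bits as $\max(|c_0|,|c_1|)$, and check on the fly that it is less than $|c_z|$. This multiplies the number of runs by $|c_z|$. For $\int_i$, check that all generators of $i$ are present, remove $\theta_i$, and update the sign. The scaled value of \eqref{eq:grass} is the number of successful runs ending with a positive sign minus the number ending with a negative sign.

This is a straight-line program of polynomial length on $2pw+O(1)$ registers. Each instruction guesses a bit, tests a bit, or assigns a Boolean function of two bits. Introduce a variable for each value written, and encode each test and assignment by clauses of size at most $3$. The encoding preserves the number of successful runs. The current values, together with the value being written, form the bags of a path decomposition of width $2pw+O(1)$. Two calls to \#3-SAT, one for each final sign, show that (ii) has base at most $\beta^{2p}$.
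\end{proof}

\section{Concluding Remarks and Open Questions}

We classified exact normalization of E-DPPs by exponent and treewidth, settled all prime moduli, and found the optimal base for pathwidth and bandwidth. Three questions remain.
\begin{itemize}
\item \textbf{Q1.} For treewidth and integer $p\ge2$, our bounds place the base between $\beta^{2p}$ and $2^{\omega p}$. Can $4^p$ be reached without assuming that matrix multiplication has exponent $2$?
\item \textbf{Q2.} What is the complexity of $\Z^p\bmod q^k$, for $k\ge2$, when $q-1$ divides $p-1$? The smallest case is $\Z^2\bmod4$.
\item \textbf{Q3.} Fractional exponents are easy at bandwidth $1$ and hard at bandwidth $3$. What happens at bandwidth $2$?
\end{itemize}

\end{document}
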